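\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{A short proof of approximate controllability for impulsive evolution equations with a compact semigroup and a bounded nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An impulsive system can be steered both between its jumps and through them. Asadzade and Mahmudov showed that, in a Hilbert space and for a compact semigroup, approximate controllability ($\mathcal{A}$-controllability) of a linear impulsive system survives the addition of a bounded continuous nonlinearity. We give a self-contained proof of this theorem in about one page. Schauder's theorem is applied once, to the forcing term, and the control is obtained from a finite-dimensional orthogonal projection. The proof needs no Gramian, resolvent condition, a priori bound on trajectories or equicontinuity estimate. An example shows that the theorem implies Brouwer's fixed-point theorem.
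\end{abstract}

\end{frontmatter}

\section{Introduction}

Impulsive differential equations (IDEs) describe processes whose continuous evolution is interrupted by jumps; see the monograph \cite{laks}. When such a process is controlled, one asks which states it can reach at a given time. In infinite dimensions the natural goal is often $\mathcal{A}$-controllability, which means that the reachable states are dense.

Asadzade and Mahmudov \cite{AM} studied this property for the semilinear system
\begin{equation}\label{semi}
\begin{cases}
\xi'(t)=A\xi(t)+\Omega u(t)+\kappa(t,\xi(t)), & t\in\mathscr{I}=[0,b]\setminus\{t_1,\dots,t_p\},\\
\Delta\xi(t_k)=B_k\xi(t_k)+D_kv_k, & k=1,\dots,p,\\
\xi(0)=\xi_0.
\end{cases}
\end{equation}
The state lies in a Hilbert space $H$, on which $A$ generates a $C_0$-semigroup $S(t)$. The controls are $u\in L^2([0,b],U)$ and $v_1,\dots,v_p\in U$, where $U$ is another Hilbert space. The linear operators $\Omega,D_k:U\to H$ and $B_k:H\to H$ are bounded. We take $0=t_0<t_1<\dots<t_{p+1}=b$ and write $\Delta\xi(t_k)=\xi(t_k^+)-\xi(t_k)$, trajectories being left continuous. The linear part of \eqref{semi} is
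\begin{equation}\label{lin}
\begin{cases}
\xi'(t)=A\xi(t)+\Omega u(t), & t\in\mathscr{I},\\
\Delta\xi(t_k)=B_k\xi(t_k)+D_kv_k, & k=1,\dots,p,\\
\xi(0)=\xi_0.
\end{cases}
\end{equation}
Their main result \cite[Theorem 3.2]{AM} says that if $S(t)$ is compact for $t>0$, $\kappa$ is bounded and continuous, and \eqref{lin} is $\mathcal{A}$-controllable, then \eqref{semi} is $\mathcal{A}$-controllable. Our purpose is to prove the same statement more simply.

The proof in \cite{AM} follows the resolvent method of \cite{BM,M03} and relies on the linear theory in \cite{M24}. For each $\alpha>0$ it builds a control from $(\alpha I+\Gamma)^{-1}$, where the Gramian $\Gamma$ is a sum of four operators. It then finds an invariant ball of trajectories, proves equicontinuity, and applies a piecewise Ascoli--Arzel\`a theorem and Schauder's theorem. Finally it lets $\alpha\to0$, using a compactness result from \cite{LY}. The sequel \cite{AM2}, on finite-approximate controllability, also uses a regularized Gramian, an invariant ball and the Ascoli--Arzel\`a theorem.

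A shorter method, which steers only during a brief final interval, appears in work of Bashirov and Ghahramanlou \cite{BG}, Guevara and Leiva \cite{GL}, and Henr\'iquez and Pinaud \cite{HP}, among others. It needs the linear system to be $\mathcal{A}$-controllable on arbitrarily short intervals $[b-\delta,b]$. The hypotheses of \cite{AM} do not imply this (Example \ref{heat}), so that method does not give their theorem.

Our strategy is closest to that of Seidman \cite{S} and Naito and Seidman \cite{NS}, who treat equations without impulses by comparing them with linear equations carrying a prescribed forcing term. We borrow from that line of work the use of the forcing term as the unknown, and the use of compactness to choose controls for all forcing terms at once. We use none of its results. Our contribution is a short execution of this strategy for \eqref{semi}, based on three observations.
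\begin{enumerate}
\item The bound on $\kappa$ is itself an invariant ball of forcing terms in $L^2$. No estimate of trajectories or controls is needed.
\item For a fixed point in $L^2$, it is enough that the state at each \emph{single} time depends compactly on the forcing term. Dominated convergence then replaces equicontinuity and the Ascoli--Arzel\`a theorem, and each impulse merely composes a compact operator with a bounded one.
\item The terminal errors to be corrected lie in a compact set known in advance. Projecting onto the span of finitely many linearly reachable vectors corrects all of them to within $\varepsilon$. This replaces the Gramian, its resolvent and the limit $\alpha\to0$.
\end{enumerate}

Section 2 gives the definitions and hypotheses, and Section 3 gives the proof. Section 4 explains why the separate statement about neutral equations in \cite{AM} is not included. Section 5 contains two examples.

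\section{Theoretical background}

We write $w=(u,v_1,\dots,v_p)$ for a control, and put
\[
W=L^2([0,b],U)\times U^p,\qquad X=L^2([0,b],H),\qquad M=\sup_{0\le t\le b}\|S(t)\|.
\]
For $w\in W$ and a forcing term $f\in X$, define $z=z(\cdot\,;w,f)$ by $z(0)=\xi_0$ and
\begin{equation}\label{mild}
z(t)=S(t-t_k)\big[(I+B_k)z(t_k)+D_kv_k\big]+\int_{t_k}^tS(t-s)\big[\Omega u(s)+f(s)\big]\,ds,\qquad t_k<t\le t_{k+1},
\end{equation}
successively for $k=0,\dots,p$, with $B_0=0$ and $D_0v_0=0$. The function $z$ is piecewise continuous: it is continuous on $\mathscr{I}$, and at each of $t_1,\dots,t_p$ it is left continuous and has a right limit.

\begin{definition}
A piecewise continuous function $\xi$ is a \emph{mild solution} of \eqref{semi} with control $w$ if $\xi=z(\cdot\,;w,f)$ for $f=\kappa(\cdot,\xi(\cdot))$. The \emph{reachable set} consists of the values $\xi(b)$ of all mild solutions, for all $w\in W$. The system is \emph{$\mathcal{A}$-controllable} on $[0,b]$ if this set is dense in $H$. Taking $\kappa=0$ gives the same notions for \eqref{lin}.
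\end{definition}

Unwinding the recursion \eqref{mild} gives the solution formulas (2.1)--(2.2) of \cite{AM}. As there, mild solutions are not required to be unique. We use two hypotheses, and keep their labels from \cite{AM}.

\medskip
$(A_1)$ The operator $S(t)$ is compact for every $t>0$.

\medskip
$(A_4)$ The map $\kappa:\mathscr{I}\times H\to H$ is continuous, and $\|\kappa(t,x)\|\le N$ for some constant $N$ and all $(t,x)$.

\medskip
The statement in \cite{AM} also lists the resolvent condition $(A_0)$, that $\alpha(\alpha I+\Gamma)^{-1}\to0$ strongly as $\alpha\to0^+$. This is equivalent to $\mathcal{A}$-controllability of \eqref{lin} \cite[Theorem 13]{M24}. We use neither the condition nor the equivalence.

We need three textbook facts. A norm limit of compact operators is compact. A compact operator sends weakly convergent sequences to norm convergent ones. A closed ball in a Hilbert space is weakly sequentially compact. Apart from these and dominated convergence, the only tool is the following.

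\begin{theorem}[Schauder \cite{Sch}]\label{schauder}
Let $C$ be a nonempty closed convex subset of a Banach space. A continuous map $F:C\to C$ with relatively compact image has a fixed point.
\end{theorem}

\section{$\mathcal{A}$-controllability of IDEs}

We first separate the effects of the initial state, the control and the forcing term. The splitting of the integral in the next proof is classical; see \cite[Section 6.2]{Pazy}.

\begin{lemma}\label{split}
Assume $(A_1)$. For each $t\in[0,b]$ there are a vector $\eta(t)\in H$, a bounded linear operator $L_t:W\to H$ and a compact linear operator $G_t:X\to H$ such that
\[
z(t;w,f)=\eta(t)+L_tw+G_tf\qquad\text{for all } w\in W,\ f\in X.
\]
\end{lemma}

\begin{proof}
For $0\le a<t\le b$ define $V_{a,t}:X\to H$ by $V_{a,t}f=\int_a^tS(t-s)f(s)\,ds$. The Cauchy--Schwarz inequality gives $\|V_{a,t}\|\le M\sqrt{t-a}$. For $0<\delta<t-a$ it follows that
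\[
\|V_{a,t}-S(\delta)V_{a,t-\delta}\|=\|V_{t-\delta,t}\|\le M\sqrt{\delta}.
\]
Since $S(\delta)$ is compact, $V_{a,t}$ is a norm limit of compact operators, and so is compact.

The lemma holds at $t=0$ with $\eta(0)=\xi_0$, $L_0=0$ and $G_0=0$. Suppose it holds at $t_k$. Let $t_k<t\le t_{k+1}$ and $T=S(t-t_k)(I+B_k)$. By \eqref{mild}, it holds at $t$ with
\[
\eta(t)=T\eta(t_k),\qquad L_tw=TL_{t_k}w+S(t-t_k)D_kv_k+V_{t_k,t}(\Omega u),\qquad G_t=TG_{t_k}+V_{t_k,t}.\qedhere
\]
\end{proof}

Write $L=L_b$. The reachable set of \eqref{lin} is $\eta(b)+\ran L$, so \eqref{lin} is $\mathcal{A}$-controllable exactly when $\ran L$ is dense. Given a target $h\in H$, put
\[
\mathcal{B}=\{f\in X:\|f\|_X\le N\sqrt b\,\},\qquad y_f=h-\eta(b)-G_bf,\qquad K=\{y_f:f\in\mathcal{B}\}.
\]
Thus $y_f$ is the displacement that the control must supply when the forcing term is $f$. The set $K$ is relatively compact, because $G_b$ is compact.

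The next theorem produces a solution for any bounded linear rule $R$ that assigns controls to displacements.

\begin{theorem}\label{exist}
Assume $(A_1)$ and $(A_4)$. Let $h\in H$, and let $R:H\to W$ be bounded and linear. Then there are $y\in K$ and a mild solution $\xi$ of \eqref{semi} with control $Ry$ such that
\[
\xi(b)-h=LRy-y.
\]
\end{theorem}

\begin{proof}
For $f\in\mathcal{B}$ put
\[
\xi_f(t)=z(t;Ry_f,f)=\eta(t)+L_tRy_f+G_tf,\qquad F(f)=\kappa(\cdot,\xi_f(\cdot)).
\]
The function $F(f)$ is continuous on $\mathscr{I}$ and bounded by $N$. Hence $F$ maps $\mathcal{B}$ into $\mathcal{B}$.

Let $f_n\to f$ weakly in $\mathcal{B}$. Since $G_b$ and $G_t$ are compact, $y_{f_n}\to y_f$ and $G_tf_n\to G_tf$ in norm. So $\xi_{f_n}(t)\to\xi_f(t)$ for every $t$. By $(A_4)$ and dominated convergence,
\[
\|F(f_n)-F(f)\|_X^2=\int_0^b\big\|\kappa(t,\xi_{f_n}(t))-\kappa(t,\xi_f(t))\big\|^2\,dt\longrightarrow0.
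\]
In particular, $F$ is norm continuous. As $\mathcal{B}$ is weakly sequentially compact, this also shows that $F(\mathcal{B})$ is norm compact.

Theorem \ref{schauder} gives $f\in\mathcal{B}$ with $f=\kappa(\cdot,\xi_f(\cdot))$. Then $\xi_f$ is a mild solution with control $Ry_f$, and $\xi_f(b)-h=LRy_f-y_f$ by the definition of $y_f$.
\end{proof}

To obtain the main theorem of \cite{AM}, it remains to choose $R$.

\begin{theorem}\label{main}
Assume $(A_1)$ and $(A_4)$. If the linear system \eqref{lin} is $\mathcal{A}$-controllable on $[0,b]$, then so is the semilinear system \eqref{semi}.
\end{theorem}

\begin{proof}
Fix $h\in H$ and $\varepsilon>0$. The open balls of radius $\varepsilon$ centered at points of $\ran L$ cover $H$, so finitely many of them cover the compact set $\overline K$. Let $E\subset\ran L$ be the span of their centers. Take an orthonormal basis $Lw_1,\dots,Lw_m$ of $E$, and define
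\[
Ry=\sum_{j=1}^m\langle y,Lw_j\rangle\,w_j .
\]
Then $LR$ is the orthogonal projection onto $E$. Theorem \ref{exist} gives $y\in K$ and a mild solution $\xi$ with
\[
\|\xi(b)-h\|=\|LRy-y\|=\dist(y,E)<\varepsilon.\qedhere
\]
\end{proof}

The proof is now complete, and nothing in the rest of the paper is needed for it.

\begin{remark}
We have treated $v_1,\dots,v_p$ as controls, as the proof in \cite{AM} does. If they are instead prescribed in both \eqref{semi} and \eqref{lin}, take $W=L^2([0,b],U)$ and move the terms containing $D_kv_k$ from $L_tw$ to $\eta(t)$. The argument is otherwise unchanged.
\end{remark}

A small change of $R$ also meets finitely many linear constraints exactly. This property was studied for semilinear heat equations in \cite{Z}, and for \eqref{semi} in \cite{AM2}.

\begin{corollary}\label{finite}
Under the hypotheses of Theorem \ref{main}, let $h\in H$, $\varepsilon>0$, and let $P$ be an orthogonal projection of finite rank in $H$. Then some mild solution of \eqref{semi} satisfies $\|\xi(b)-h\|<\varepsilon$ and $P\xi(b)=Ph$. Its control can be taken in a finite-dimensional subspace of $W$ that depends on $\kappa$ only through the bound $N$.
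\end{corollary}

\begin{proof}
The range of $PL$ is a dense subspace of the finite-dimensional space $\ran P$, so it equals $\ran P$. Choose a linear map $Z:\ran P\to W$ with $PLZP=P$. Then $Q=I-LZP$ satisfies $PQ=0$. Take $R$ from the preceding proof, with $\varepsilon/(1+\|Q\|)$ in place of $\varepsilon$, and put $R'=R+ZP(I-LR)$. We have $I-LR'=Q(I-LR)$, so Theorem \ref{exist} applied to $R'$ gives the required solution. The operator $R'$ has finite rank, and its construction involves $\kappa$ only through $N$.
\end{proof}

\section{A remark on neutral IDEs}

Theorem 4.1 of \cite{AM} states, with a sketch of proof, an analogue of Theorem \ref{main} for the neutral equation
\begin{equation}\label{neutral}
\frac{d}{dt}\big[\xi(t)+\sigma(t,\xi(t))\big]=A\big[\xi(t)+\sigma(t,\xi(t))\big]+\Omega u(t)+\kappa(t,\xi(t)),
\end{equation}
with the same jumps and with $\sigma$ bounded and continuous. We do not claim this analogue. It needs a further hypothesis, because \eqref{neutral} may have no solution that is continuous between the impulse times.

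\begin{example}
Let $H=U=\mathbb{R}$, $A=\Omega=0$, $p=1$, $t_1=2$, $b=3$, $B_1=0$ and $D_1=1$, with initial value (or constant initial history) $-2$. The linear system is controllable, since $\xi(3)=-2+v_1$. Take $\kappa=1$ and $\sigma(t,x)=-\max\{-1,\min\{1,x\}\}$.

For every control, \eqref{neutral} gives $\xi(t)+\sigma(t,\xi(t))=t-1$ on $[0,2]$. This forces $\xi(t)=t-2$ for $0\le t<1$ and $\xi(t)=t$ for $1<t\le2$. Thus $\xi$ must jump at $t=1$, which is not an impulse time.
\end{example}

\section{Applications}

In the first example the control acts at one instant only, so no steering is possible on a short final interval.

\begin{example}\label{heat}
Let $\omega\subset(0,\pi)$ be a nonempty open interval, let $0<t_1<b$, and let $g:\mathbb{R}\to\mathbb{R}$ be bounded and continuous. Consider
\[
\begin{cases}
\partial_t\xi=\partial_x^2\xi+g(\xi), & 0<x<\pi,\quad t\in(0,b]\setminus\{t_1\},\\
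\xi(t,0)=\xi(t,\pi)=0,\\
\Delta\xi(t_1,\cdot)=\chi_\omega v_1,\qquad \xi(0,\cdot)=\xi_0.
\end{cases}
\]
Take $H=U=L^2(0,\pi)$, $\Omega=0$, $B_1=0$ and $D_1v=\chi_\omega v$. The heat semigroup is
\[
S(t)\varphi=\sum_{n\ge1}e^{-n^2t}\langle\varphi,e_n\rangle e_n,\qquad e_n(x)=\sqrt{2/\pi}\,\sin nx,
\]
and it satisfies $(A_1)$. The map $\kappa(t,\xi)=g\circ\xi$ is bounded. It is continuous on $H$, by passage to almost everywhere convergent subsequences and dominated convergence.

Here $Lw=S(b-t_1)\chi_\omega v_1$. If $\varphi\perp\ran L$, then the real analytic function $S(b-t_1)\varphi$ vanishes on $\omega$, and hence on $(0,\pi)$. All coefficients $\langle\varphi,e_n\rangle$ are therefore zero. So $\ran L$ is dense, and the system is $\mathcal{A}$-controllable by Theorem \ref{main}.
\end{example}

The second example shows that any proof of Theorem \ref{main} also proves Brouwer's fixed-point theorem. This explains why one topological step remains in our argument.

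\begin{example}\label{brouwer}
Let $g$ be a continuous self-map of the closed unit ball of $\mathbb{R}^n$. Extend it to $\mathbb{R}^n$ by composing with the radial retraction. Take $H=\mathbb{R}^n\times\mathbb{R}^n$, $U=\mathbb{R}^n$, $A=0$, $\Omega=0$, $t_1=1$, $t_2=2$ and $b=3$. Let $\theta$ be a continuous function supported in $[1,2]$ with integral $1$, and set
\[
\kappa(t,(x,y))=(0,\theta(t)g(x)),\quad B_1=-I,\quad D_1v=(v,0),\quad B_2(x,y)=(-y,-y),\quad D_2v=(0,v).
\]
Then $(A_1)$ and $(A_4)$ hold, and
\[
\xi(1^+)=(v_1,0),\qquad \xi(2)=(v_1,g(v_1)),\qquad \xi(3)=(v_1-g(v_1),\,v_2).
\]
The linear system has $\xi(3)=(v_1,v_2)$, so it is controllable. Theorem \ref{main}, with target $0$, gives points $x_j\in\mathbb{R}^n$ with $x_j-g(x_j)\to0$. They form a bounded sequence, and any limit point is a fixed point of $g$ in the unit ball.
\end{example}

\section{Conclusion}

For a compact semigroup and a bounded continuous nonlinearity, the passage from linear to semilinear $\mathcal{A}$-controllability rests on two properties of the linear system: each operator $G_t$ is compact, and $L$ has dense range. The first gives a fixed point in $L^2$, and the two together give a control rule of finite rank. The impulses enter only in the induction of Lemma \ref{split}. An extension to neutral equations would need additional assumptions on the neutral term, as Section 4 shows.

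\end{document}
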